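# Expected Posterior Error of Residual-Corrected Neural Operators: Bounds That Are Uniform over All Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator approximates the parameter-to-state map of a partial differential equation (PDE), so one trained operator should serve every Bayesian inverse problem governed by that PDE. Standard posterior error bounds do not support this use, because they deteriorate as noise decreases or data accumulate. We study the total variation error of the posterior, averaged over data generated by the model and maximized over all observation operators and noise models. Suppose that part of the parameter is Gaussian, and that the residual of a surrogate is absorbed by a Cameron–Martin shift of that part with Gaussian Sobolev norm $\eta$. We prove that the worst-case error is then at most $\eta+80\eta^2$, whatever the model. If Newton residuals can be absorbed in this way with suitable bounds, one linear solve converts $L^p$ accuracy under the prior into accuracy for all experiments. The error is quadratic in the Sobolev error of a differentiable network ($p>4$), and linear in the error of any measurable network whose input is randomized ($p>2$). We verify the hypothesis for cubic reaction–diffusion equations with a Gaussian source or potential in dimension at most three, and with only a log-normal diffusion coefficient in dimension one. For the periodic source problem with a sufficiently smooth prior we also prove converses. Uncorrected reduced basis operators have worst-case error one. In dimension four and higher, so does any finite number of corrections of an operator with finitely many input modes.

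## 1. Introduction

Bayesian inverse problems governed by nonlinear PDEs require many evaluations of the parameter-to-state map. A neural operator replaces these by evaluations of a network. Since it predicts the whole state, it can be trained before the sensors and the noise level are known.

Cao, O'Leary-Roseberry, Jha, Oden and Ghattas [1] identified the main obstacle to this reuse. Their bound on the posterior error has a constant that becomes very large for small noise or high-dimensional data, while the accuracy of training reaches a ceiling. They proposed to correct each prediction by one linear solve based on the PDE residual, which squares the state error under Newton–Kantorovich hypotheses. The squared error is still multiplied by the same constant, so a more informative experiment again makes the guarantee empty.

We ask whether an operator of *fixed* accuracy can be reliable for *every* experiment. The error is measured in total variation and averaged over data drawn from the model. We assume that part of the parameter has a Gaussian prior, and obtain three results.

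1. **An estimate with absolute constants (Theorem 1).** Suppose each prediction solves the model exactly for a shifted Gaussian parameter. Then the Gaussian Sobolev norm of the shift bounds the posterior error in all experiments. No noise level, data dimension, model evidence or PDE stability constant appears. For an uncertain source, the shift is the scaled PDE residual. When the Gaussian parameter can be recovered from the state and the other parameters, the estimate is two-sided.

2. **One linear solve suffices (Theorem 2).** Under Assumption 1, which says that Newton residuals can be absorbed by such shifts, the correction of [1] turns $L^p$ accuracy into a bound valid for all experiments. With a randomized input and $p>2$, the network needs no regularity and no uniform accuracy. Proposition 1 verifies the assumption for four cubic equations in dimension $d\le3$. One is the reaction–diffusion model of [1] with an added white noise source.

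3. **Limits (Theorem 3).** For a periodic source problem with a sufficiently smooth prior, the worst-case error equals one for every uncorrected reduced basis operator. It can equal one for a corrected operator that is neither differentiable nor randomized. For $d\ge4$ it equals one after any finite number of corrections of an operator with finitely many input modes.

The bounds apply directly to the posterior of the state and of the remaining parameters. They apply to the Gaussian parameter after its samples are shifted. We do not verify Assumption 1 for the source-free two-dimensional example or the hyperelastic example of [1].

### 1.1. Related works

The correction originates in goal-oriented error estimation [2]. Singh et al. [3] bound its mean state error by the mean squared prediction error, under uniform stability assumptions. Qiu, Dahmen and Chen [4] prove local equivalence of residuals and state errors. Passing from state errors to posteriors by the usual stability theory [1, 5, 6] introduces constants that depend on the likelihood. Data-averaged bounds [7] and the recent analysis in [8] still weight the error by the inverse noise level.

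Malliavin calculus gives total variation estimates for a fixed finite number of functionals; see Kosov and Zhukova [9]. These depend on that number and on a nondegeneracy condition. Chen and Biros [10] move surrogate posterior samples by a local correction, for a given experiment. Comparing models uniformly over their uses is an idea of Le Cam [11].

The density of a nonlinear shift of a Gaussian measure is due to Ramer [12]; see also [13]. Such formulas were applied to elliptic equations with white noise in [14]. Our shifts need not be invertible, and the shifted law need not have a density. We obtain injectivity on a large set by adapting the semigroup proof of the Lusin–Lipschitz estimate of Ambrosio, Bruè and Trevisan [15]. Proving singularity with a high-frequency statistic is also an established method; see [16]. To our knowledge, the inequality of Lemma 1 and the resulting uniform posterior bounds are new.

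### 1.2. Layout of the paper

Section 2 defines the models and the worst-case error. Section 3 gives the general estimate, and Section 4 applies it to corrected neural operators. Section 5 contains the examples and the negative results. Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Models with a Gaussian parameter

The parameter is $m=(\theta,z)$, with prior $\nu=\nu_\Theta\otimes\gamma$. Here $\nu_\Theta$ is any probability measure on a standard Borel space $\Theta$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^{\mathbb N}$. The sequence $z$ represents the Gaussian field $W=\sum_jz_j\phi_j$, where $(\phi_j)$ is an orthonormal basis of the Cameron–Martin space $H$. We identify $H$ with $\ell^2$ and write $|\cdot|$ for its norm.

The forward operator $\mathcal F(\theta,z)$ is a measurable map into a separable Banach space $\mathcal U$. A *surrogate* $S$ is another such map, possibly depending on an auxiliary random variable.

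We use the following standard facts [17]. The space $\mathbb D^{1,2}$ consists of the maps $v\in L^2(\gamma;H)$ that have versions locally absolutely continuous on almost every coordinate line and satisfy
$$\|v\|_{1,2}^2:=\mathbb E\big[|v|^2+|Dv|_{\rm HS}^2\big]<\infty,\qquad |Dv|_{\rm HS}^2=\sum_j|\partial_jv|^2 .$$
Call $v$ *cylindrical* if it is given, in the first $n$ coordinates, by a smooth map $\mathbb R^n\to\mathbb R^n$ that is bounded with all its derivatives. Such maps are dense in $\mathbb D^{1,2}$. The divergence $\delta v=\sum_j(z_jv_j-\partial_jv_j)$ extends to $\mathbb D^{1,2}$, with
$$\mathbb E\,\delta v=0,\qquad \mathbb E(\delta v)^2\le\|v\|_{1,2}^2. \tag{1}$$

Let $G$ be a bounded operator from $H$ into a separable Banach space. When $Gz:=\sum_jz_jG\phi_j$ converges almost surely, put $\|G\|_\gamma^2=\mathbb E\|Gz\|^2$. Then
$$\|G\|\le\|G\|_\gamma,\qquad \|BG\|_\gamma\le\|B\|\,\|G\|_\gamma,\qquad \mathbb E\|Gz\|^k\le C_k\|G\|_\gamma^k .$$
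For a Hilbert target, $\|G\|_\gamma$ is the Hilbert–Schmidt norm.

### 2.2. Bayesian inverse problems and the worst-case error

An *experiment* is a Markov kernel from $\Theta\times\mathcal U$ to a standard Borel data space. This includes $y=\mathcal B(u)+\text{noise}$ for every measurable $\mathcal B$ and every noise law. It also includes noise-free data, infinite-dimensional data and adaptive designs.

Let $P$ and $Q$ be the prior laws of $(\theta,\mathcal F)$ and $(\theta,S)$. An experiment produces data laws $P_Y,Q_Y$ and posteriors $P^y,Q^y$. Thus $Q^y$ is obtained by using $S$ in the likelihood and in the prediction. Define
$$\mathcal E_{\rm unif}(S)=\sup_{\text{experiments}}\int d_{\rm TV}(P^y,Q^y)\,P_Y(dy),$$
where $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and any version of $Q^y$ is allowed. We have
$$d_{\rm TV}(P,Q)\le\mathcal E_{\rm unif}(S)\le2\,d_{\rm TV}(P,Q). \tag{2}$$
The lower bound comes from the uninformative experiment. For the upper bound, the integral equals the distance between $P_Y(dy)P^y$ and $P_Y(dy)Q^y$. Insert $Q_Y(dy)Q^y$ between them, and use that Markov kernels do not increase total variation.

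## 3. Neural operators and backward errors

### 3.1. Residuals as changes of the parameter

By (2), $\mathcal E_{\rm unif}(S)$ can be small only if $S$ usually lies in the range of $\mathcal F$. Most predictions must therefore be exact solutions for some parameter.

A measurable map $v:\Theta\times\mathbb R^{\mathbb N}\to H$ is a *backward error* of $S$ with failure probability $\beta$ if
$$S(\theta,z)=\mathcal F\big(\theta,z+v(\theta,z)\big)$$
outside a set of $\nu$-measure $\beta$.

For example, consider a uniquely solvable equation $\mathcal A(u,\theta)=\tau W$, in which $\tau W$ is an uncertain source or a model discrepancy, as in [18]. Suppose $S$ satisfies the boundary conditions and its residual lies in $H$. Then
$$v=\tau^{-1}\big(\mathcal A(S,\theta)-\tau W\big)$$
is a backward error with $\beta=0$.

### 3.2. Propagation of backward errors in Bayesian inverse problems

**Theorem 1 (Posterior error in all experiments).** *Let $v$ be a backward error of $S$ with failure probability $\beta$. Suppose $v(\theta,\cdot)\in\mathbb D^{1,2}$ for almost every $\theta$, and $\eta^2:=\mathbb E\|v(\theta,\cdot)\|_{1,2}^2<\infty$. Then*
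$$\mathcal E_{\rm unif}(S)\le\mathbb E|\delta v|+80\eta^2+2\beta\le\eta+80\eta^2+2\beta. \tag{3}$$
*The same bound holds for the joint posterior of $(\theta,z,u)$ if the surrogate reports $(\theta,z+v,S)$.*

*Suppose also that a measurable map recovers $z+h$ from $(\theta,\mathcal F(\theta,z+h))$, for almost every $(\theta,z)$ and all $h\in H$. Then*
$$\Big|\,d_{\rm TV}(P,Q)-\tfrac12\mathbb E|\delta v|\,\Big|\le40\eta^2+\beta. \tag{4}$$

Together, (2) and (4) determine the worst-case error within a factor of two, up to the stated remainder. The theorem rests on the following inequality.

**Lemma 1 (Arbitrary Sobolev shifts).** *Every $v\in\mathbb D^{1,2}$ satisfies*
$$\Big|\,d_{\rm TV}\big((I+v)_\#\gamma,\gamma\big)-\tfrac12\mathbb E|\delta v|\,\Big|\le40\|v\|_{1,2}^2 .$$
*In particular, $d_{\rm TV}((I+v)_\#\gamma,\gamma)\le7\|v\|_{1,2}$.*

*Sketch of proof.* Outside a set of measure $32\|v\|_{1,2}^2$, the map $I+v$ is injective and its Gaussian Jacobian is at least $1-\delta v-\frac12|v|^2-|Dv|_{\rm HS}^2$. This yields both inequalities. The theorem follows because, off the failure set, the surrogate is the exact model under the shifted prior. Full proofs are in Appendix A.

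## 4. Residual-based error correction

### 4.1. The error correction problem

Suppose the model depends on $z$ through a field
$$x=b_\theta+\tau G_\theta z\in\mathcal X,\qquad 0<\tau\le1,$$
where $\mathcal X$ is a separable Banach space. Write $\mathcal F(\theta,z)=f_\theta(x)$, where $f_\theta(x)$ solves $\mathcal R_\theta(u,x)=0$. All objects are measurable in $\theta$, which we usually suppress. The correction of a prediction $w$ is the Newton step of [1],
$$\mathcal C(w,x)=w-\partial_u\mathcal R(w,x)^{-1}\mathcal R(w,x).$$
We set $\mathcal C(w,x)=w$ if the inverse does not exist.

Stability constants are usually unbounded under Gaussian priors, so we allow them to be random. An *envelope* is a family of nondecreasing functions $Z_\theta:[0,\infty)\to[1,\infty)$ such that:

- $\log Z_\theta$ is $q$-Lipschitz, with $q$ independent of $\theta$;
- every moment of $Z:=Z_\theta(\|x\|)$ under $\nu$ is bounded uniformly in $\tau$.

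**Assumption 1 (Absorbable Newton residual).** There is an envelope such that, for almost every $\theta$:

(i) $\|G\|_\gamma\le Z_\theta(0)$, the map $f$ is $C^1$, and $\|f'(x)\|\le Z$.

(ii) On $\{(e,x)\in\mathcal U\times\mathcal X:Z\|e\|<3\}$ there is a $C^1$ map $\rho$ into $H$ with
$$\mathcal C(f(x)+e,x)=f\big(x+G\rho(e,x)\big),\qquad |\rho|+\|\partial_x\rho\|\le Z\|e\|^2,\qquad\|\partial_e\rho\|\le Z\|e\|.$$

The assumption concerns only the PDE and the prior.

### 4.2. Uniform accuracy of corrected neural operators

Let $\widetilde{\mathcal F}$ be a measurable neural operator, with error $\mathcal E=\widetilde{\mathcal F}-\mathcal F$. Put $\varepsilon_p=\|\mathcal E\|_{L^p(\nu;\mathcal U)}$. For $0\le t\le1$ and an independent $\zeta\sim\gamma$, define
$$S_t=\mathcal C\Big(\widetilde{\mathcal F}\big(\theta,\sqrt{1-t^2}\,z+t\zeta\big),\,x\Big).$$
Thus $S_0$ is the corrected operator of [1]. For $t>0$ the network receives a perturbed input that still has the prior law, while the linear solve uses the actual parameter.

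**Theorem 2 (One linear solve for all experiments).** *Let Assumption 1 hold.*

*(a) Let $p>4$. Suppose $h\mapsto\widetilde{\mathcal F}(\theta,z+h)$ is almost surely $C^1$ on $H$, and put $\varepsilon_p'=(\mathbb E\|D\mathcal E\|_\gamma^p)^{1/p}$. Then*
$$\mathcal E_{\rm unif}(S_0)\le C\,\tau^{-1}\varepsilon_p(\varepsilon_p+\varepsilon_p').$$

*(b) Let $p>2$, let $\widetilde{\mathcal F}$ be merely measurable, and let $\varepsilon>0$ satisfy $\varepsilon_p\le\varepsilon$. With $t=\min(1,\varepsilon/\tau)$,*
$$\mathcal E_{\rm unif}(S_t)\le C\big(\varepsilon+\varepsilon^2/\tau\big).$$
*For $p=2$, the bound $C_a(\varepsilon+\varepsilon^2/\tau)^a$ holds for every $a\in(0,1)$.*

*The constants depend only on the envelope and on $p$ or $a$. The bounds also hold for the joint posterior of $(\theta,z,u)$, if $z$ is reported as $z+\rho/\tau$ wherever $\rho$ is defined.*

*Proof.* (a) Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be affine in between. With $e=\mathcal E(\theta,z)$, put
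$$v=\tau^{-1}\chi(Z\|e\|)\,\rho(e,x).$$
This is a backward error of $S_0$, and
$$\beta\le\nu(Z\|e\|>1)\le\mathbb E\big[Z^2\|e\|^2\big]\le C\varepsilon_p^2 .$$

The map $v$ is locally Lipschitz along $H$, and $Dx=\tau G$. Rademacher's theorem, applied in finitely many coordinates at a time, gives
$$|D(Z\|e\|)|\le Z\|De\|_\gamma+qZ^2\|e\|\quad\text{almost surely}.$$
The chain rule gives $|D[\rho(e,x)]|_{\rm HS}\le Z\|e\|\|De\|_\gamma+Z^2\|e\|^2$. Since $Z\|e\|\le2$ on the support of the cutoff,
$$|v|+|Dv|_{\rm HS}\le CZ^2\tau^{-1}\|e\|\big(\|e\|+\|De\|_\gamma\big). \tag{5}$$
Hölder's inequality with $p>4$ yields $\eta\le C\tau^{-1}\varepsilon_p(\varepsilon_p+\varepsilon_p')$. Now apply (3), recalling that $\mathcal E_{\rm unif}\le1$.

(b) Put
$$z'=\sqrt{1-t^2}\,z+t\zeta,\qquad \xi=tz-\sqrt{1-t^2}\,\zeta,\qquad\kappa=\tau t=\min(\tau,\varepsilon).$$
Then $z'$ and $\xi$ are independent with law $\gamma$, and
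$$x=b+\tau\sqrt{1-t^2}\,Gz'+\kappa G\xi .$$
Condition on $(\theta,z')$ and regard $\xi$ as the Gaussian parameter. The output of the network is now constant. Hence $e=\widetilde{\mathcal F}(\theta,z')-f(x)$ is $C^1$ in $\xi$ along $H$, with $\|D_\xi e\|_\gamma\le\kappa Z^2$.

Define $v$ as in (a), with $\kappa$ in place of $\tau$. It is a backward error in the variable $\xi$, and the computation of (5) gives
$$|v|+|D_\xi v|_{\rm HS}\le CZ^4\big(\|e\|^2/\kappa+\kappa\big).$$

Let $x'=b+\tau Gz'$ and $e_0=\|\mathcal E(\theta,z')\|$. The mean value inequality and the monotonicity of $Z_\theta$ give
$$\|e\|\le e_0+\kappa Y_0,\qquad Y_0=\max\{Z_\theta(\|x\|),Z_\theta(\|x'\|)\}\,\|G(z-z')\|/t .$$
The coordinates of $z-z'$ are independent Gaussians with a common variance at most $2t^2$. So every moment of $Y_0$ is bounded uniformly in $t$ and $\tau$.

It follows that the conditional $\mathbb D^{1,2}$ norm of $v$ is at most $Y(e_0^2/\kappa+\kappa)$, where
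$$Y=C\,\mathbb E\big[Z^8(1+Y_0)^4\,\big|\,\theta,z'\big]^{1/2}$$
also has uniformly bounded moments. The conditional failure probability is at most $\mathbb E[Z^2\|e\|^2\,|\,\theta,z']$, and obeys the same bound. Applying Lemma 1 conditionally gives
$$d_{\rm TV}(P,Q)\le\mathbb E\min\big\{1,\,8Y(e_0^2/\kappa+\kappa)\big\}.$$
For $p>2$, Hölder's inequality bounds this by $C(\varepsilon^2/\kappa+\kappa)\le C(2\varepsilon+\varepsilon^2/\tau)$. For $p=2$, first use $\min(1,y)\le y^a$. Conclude by (2).

Shifting $\xi$ by $\rho/\kappa$ shifts $z$ by $\rho/\tau$. The same comparison therefore applies to the reported triples. ∎

### 4.3. Computational costs

A likelihood evaluation costs one network evaluation and one linear solve. For $t>0$, the variable $\zeta$ is sampled together with $(\theta,z)$, for example by preconditioned Crank–Nicolson updates [19]. Only the coordinates of $\zeta$ that the network reads are needed.

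In the examples below, $\rho$ is an explicit function of the parameter, the prediction and its correction, so shifting a sample requires no further solve. The theorems control the distribution targeted by a sampler. They make no claim about its mixing time.

## 5. Examples

### 5.1. Four reaction–diffusion problems

On the torus $\mathbb T^d$ with normalized measure, let $(\psi_j)$ be the real trigonometric orthonormal basis. Write $A=1-\Delta$ and $A\psi_j=\lambda_j\psi_j$. The Matérn field with $H=H^s$ has $\phi_j=\lambda_j^{-s/2}\psi_j$.

**(M1) Uncertain coefficient and source.** On $(0,1)^d$, $d\le3$,
$$-\nabla\cdot(\exp(\theta)\nabla u)+u^3=\tau W.$$
We impose $u=0$ on the bottom face, $u=1$ on the top face, and zero flux elsewhere. The field $W$ is white noise, $H=L^2$ and $\mathcal U=\mathcal X=L^6$. The field $\theta$ is continuous, with $\mathbb E\exp(k\|\theta\|_\infty)<\infty$ for all $k$. Every Gaussian field with continuous paths on the closed cube qualifies.

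**(M2) Matérn source.** On $\mathbb T^d$, $d\le3$, the equation is $Au+u^3=\tau W$. Here $H=\mathcal U=\mathcal X=H^s$ and $s>d/2$.

**(M3) Matérn potential.** On $\mathbb T^d$, $d\le3$, the equation is $-\Delta u+xu+u^3=1$, with $u>0$ and $x=\tau W$. Here $H=\mathcal U=H^s$, $\mathcal X=H^{s-2}$ and $s>2+d/2$.

**(M4) Log-normal coefficient without a source.** On $(0,1)$, the equation is $-(\exp(x)u')'+u^3=0$, with $u(0)=0$, $u(1)=1$ and $x=\tau W$. Here $H=\mathcal U=H^1$ and $\mathcal X=C[0,1]$.

**Proposition 1.** *Models (M1)–(M4) satisfy Assumption 1.*

The proof is in Appendix B. For $d=2$ and $\tau=0$, (M1) is the first model of [1]. A network trained for that model can be used without retraining.

**Corollary 1.** *In (M1), let $\widetilde{\mathcal F}$ depend only on $\theta$. Suppose it approximates the source-free solution with error $\varepsilon_0$ in $L^p(\nu_\Theta;H^1)$, where $p>2$. Then, for the model with source amplitude $\tau$,*
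$$\mathcal E_{\rm unif}(S_0)\le C(\tau+\varepsilon_0^2/\tau).$$

*Proof.* The embedding $H^1\subset L^6$ and Assumption 1(i) give $\varepsilon_p\le\varepsilon:=C(\varepsilon_0+\tau)$, with $C\ge1$. Apply Theorem 2(b). Then $t=1$, and $S_1=S_0$ because the network ignores $z$. ∎

Thus a small model discrepancy need only dominate the *square* of the training error.

### 5.2. Limits of error correction

The quadratic order in Theorem 2(a) is attained. In (M2) with $\tau=1$, write $u=\mathcal F(z)$. For a constant $a$, subtracting the equations for $u$ and its correction gives
$$\mathcal C(u+a,x)-u=a^2\big(A+3(u+a)^2\big)^{-1}(3u+2a). \tag{6}$$
Take $\widetilde{\mathcal F}=\mathcal F+a$ with $a>0$, so that $\varepsilon_p=a$ and $\varepsilon_p'=0$. By the polynomial bounds of Appendix B, the residual of $S_0$ is $3a^2\mathcal F+O(a^3)$ in $\mathbb D^{1,2}$. Hence (4) gives
$$d_{\rm TV}(P,Q)=\tfrac32a^2\,\mathbb E|\delta\mathcal F|+O(a^3).$$
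The leading coefficient is positive, since Gaussian integration by parts gives
$$\mathbb E[z_1^2\,\delta\mathcal F]=2\,\mathbb E\langle(A+3u^2)^{-1}\psi_1,\psi_1\rangle_{L^2}>0 .$$

**Theorem 3 (Failure of uniform accuracy).** *Consider $Au+u^3=W$ on $\mathbb T^d$, with $H=H^s$ and $s>d+1$. Take $\mathcal U=H^s$ if $d\le3$, and $\mathcal U=H^\sigma$ with $\sigma=s+(3-d)/2$ if $d\ge4$. In each case below, the laws of $S$ and $\mathcal F$ are mutually singular, so $\mathcal E_{\rm unif}(S)=1$.*

*(a) $d\le3$, and $S$ takes values in a finite-dimensional subspace.*

*(b) $d\le3$, and $S=S_0$ for a suitable measurable $\widetilde{\mathcal F}$, which can be chosen with $\varepsilon_\infty$ arbitrarily small.*

*(c) $d\ge4$, and $S=u_k$ for any $k\ge1$. Here $u_0$ is any measurable $\mathcal U$-valued function of $\zeta$ and finitely many coordinates of $z$, and $u_i=\mathcal C(u_{i-1},x)$.*

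The proof is in Appendix C. Part (a) includes the Fourier projections of $\mathcal F$, for which both $\varepsilon_p$ and $\varepsilon_p'$ tend to zero. Accurate values and derivatives therefore do not suffice without the correction.

Singularity has a direct meaning for inference. Let a Borel set $E$ have probability one for $\mathcal F$ and zero for $S$. Replacing an observation operator $\mathcal B$ by $1_E\mathcal B$ leaves the true posterior unchanged. Under additive Gaussian noise, it makes the surrogate posterior equal to the prior.

## 6. Conclusion and outlook

When a residual can be absorbed by a Gaussian parameter, the Gaussian Sobolev norm of the resulting shift controls the expected posterior error in every experiment, with absolute constants. For models (M1)–(M4), one linear solve gives this control from $L^p$ accuracy under the prior. For the smooth periodic source problem and networks with finitely many input modes, three is the largest dimension in which the correction can do so.

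The bounds average over data from the model and do not cover arbitrary prescribed data. Source-free diffusion coefficient problems with $d\ge2$ and quasilinear problems remain open. For these, uniformity may require a restricted class of experiments.

## Appendix A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write $\eta=\|v\|_{1,2}$, $T=I+v$ and $c_0=\exp(1)-1$. Put
$$X=\delta v+\tfrac12|v|^2+|Dv|_{\rm HS}^2 .$$

**Step 1: a pointwise Lipschitz estimate.** Let $v$ be cylindrical, and let $P_t$ be the Ornstein–Uhlenbeck semigroup. Define
$$V^2=\int_0^\infty|\partial_tP_tv|^2\,dt,\qquad M=\sup_{r>0}\frac1r\int_0^rP_t|Dv|_{\rm HS}^2\,dt,\qquad g_v=V+\sqrt{c_0M}.$$
The Hermite expansion gives $\mathbb EV^2=\frac12\mathbb E|Dv|_{\rm HS}^2$. Hopf's maximal ergodic inequality [20], applied to $P_{1/k}$ as $k\to\infty$, gives $\gamma(M>\lambda)\le\eta^2/\lambda$. Splitting $\lambda$ into $0.4\lambda+0.6\lambda$, we obtain
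$$\gamma(g_v>\lambda)\le\Big(\frac1{0.32}+\frac{c_0}{0.36}\Big)\frac{\eta^2}{\lambda^2}\le\frac{8\eta^2}{\lambda^2}. \tag{7}$$
By continuity in $t$, we also have $|Dv|_{\rm HS}\le\sqrt M\le g_v$.

Take $z,y\in\mathbb R^n$ with $r=|z-y|>0$ and $M(z)\le M(y)$. There is $t\in[r^2/2,r^2]$ with $P_t|Dv|_{\rm HS}^2(z)\le2M(z)$. The Gaussian Poincaré inequality bounds the variance of $v$ under $P_t(z,\cdot)$ by $2t\cdot2M(z)\le4r^2M(z)$. Moreover,
$$\chi^2\big(P_t(y,\cdot)\,\|\,P_t(z,\cdot)\big)=\exp\Big(\frac{r^2}{\exp(2t)-1}\Big)-1\le c_0 .$$
The Cauchy–Schwarz inequality now gives $|P_tv(z)-P_tv(y)|\le2r\sqrt{c_0M(z)}$. It also gives $|v-P_tv|\le\sqrt t\,V$ pointwise. Therefore
$$|v(z)-v(y)|\le|z-y|\,\big(g_v(z)+g_v(y)\big). \tag{8}$$

**Step 2: change of variables.** Let $v$ still be cylindrical, and put $E=\{g_v<1/2\}$. By (8), $T$ is injective on $E$. On this set $|Dv|_{\rm HS}<1/2$, so the logarithmic series gives
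$$\log\det(I+Dv)\ge\operatorname{tr}Dv-|Dv|_{\rm HS}^2 .$$
The Gaussian Jacobian $\det(I+Dv)\exp(-z\cdot v-|v|^2/2)$ is thus at least $\exp(-X)\ge(1-X)_+$. The area formula yields
$$\mathbb E\big[\varphi(T)\,(1-X)_+1_E\big]\le\mathbb E\varphi\qquad\text{for every Borel }\varphi\ge0. \tag{9}$$

**Step 3: general $v$.** Choose cylindrical $v_n$ with $\|v_n-v\|_{1,2}\le4^{-n}$. At each point, $v\mapsto g_v$ is a seminorm, so $|g_{v_{n+1}}-g_{v_n}|\le g_{v_{n+1}-v_n}$. By (7), (1) and the Borel–Cantelli lemma, there is a Borel set $\Omega_0$ of full measure on which $g_{v_n}$ converges to some $g$, $v_n\to v$ and $X_n\to X$.

Inequality (7) passes to $g$. Inequality (8) passes to all $z,y\in\Omega_0$ with $z-y\in H$. Put $E=\Omega_0\cap\{g<1/2\}$. Then $\gamma(E^c)\le32\eta^2$. Since $Tz=Ty$ implies $z-y=v(y)-v(z)\in H$, the map $T$ is injective on $E$.

Fatou's lemma gives (9) for bounded continuous $\varphi\ge0$ on $\mathbb R^{\mathbb N}$. This is an inequality between finite Borel measures, so it holds for all Borel $\varphi\ge0$.

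**Step 4: the two bounds.** By (1), $\mathbb E(\delta v)_\pm=\frac12\mathbb E|\delta v|$. For $0\le\varphi\le1$, (9) gives
$$\mathbb E\varphi(T)-\mathbb E\varphi\le\gamma(E^c)+\mathbb EX_+\le\tfrac12\mathbb E|\delta v|+33\eta^2 .$$

For the lower bound, let $B=E\cap\{X<0\}$. The set $T(B)$ is Borel, being an injective Borel image. By (9), $\gamma(T(B))\ge\gamma(B)+\mathbb E[X_-1_E]$. By injectivity, $(T_\#\gamma)(T(B))\le\gamma(B)+\gamma(E^c)$. Hence
$$d_{\rm TV}(T_\#\gamma,\gamma)\ge\mathbb E[X_-1_E]-\gamma(E^c)\ge\tfrac12\mathbb E|\delta v|-\eta\,\gamma(E^c)^{1/2}-\eta^2-\gamma(E^c).$$
The three subtracted terms total at most $(\sqrt{32}+33)\eta^2\le40\eta^2$.

Finally, $\eta/2+40\eta^2\le7\eta$ for $\eta\le1/7$, and the bound $7\eta$ is trivial otherwise. ∎

*Proof of Theorem 1.* Let $\nu'$ be the law of $(\theta,z+v)$. It has the same $\theta$-marginal as $\nu$, so $d_{\rm TV}(\nu,\nu')$ is the average of the conditional distances. Lemma 1 gives
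$$\big|d_{\rm TV}(\nu,\nu')-\tfrac12\mathbb E|\delta v|\big|\le40\eta^2 .$$
The map $(\theta,z)\mapsto(\theta,\mathcal F(\theta,z))$ sends $\nu$ to $P$, and sends $\nu'$ to a law within $\beta$ of $Q$. It does not increase total variation. With (1) and (2), this proves (3). The same argument applies to the map $(\theta,z)\mapsto(\theta,z,\mathcal F(\theta,z))$.

Under the recovery hypothesis, one measurable map sends the two image laws back to $\nu$ and $\nu'$. The distance is then preserved, which proves (4). ∎

## Appendix B. Proof of Proposition 1

Products of envelopes, and their multiples by constants at least one, are envelopes. We enlarge $Z$ in this way when needed. Call a map of $(e,x)$ *tame* if it is smooth on some set $\{Z\|e\|<1\}$, and it and each of its derivatives are bounded there by an envelope. Sums and bounded multilinear combinations of tame maps are tame. So is the inverse of a tame operator-valued map, if that inverse is bounded by an envelope.

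In each model, $\mathcal R$ is smooth, and each derivative is bounded by an envelope times a polynomial in $\|u\|$. We check below that the solution is unique and that
$$\|G\|_\gamma+\|f(x)\|+\|\partial_u\mathcal R(f(x),x)^{-1}\|\le Z. \tag{10}$$
Implicit differentiation then shows that $f$ is tame. Put $w=f(x)+e$ and $u_C=\mathcal C(w,x)$. By a Neumann series, the increment $\hat e=u_C-w$ is tame, and it vanishes at $e=0$.

Each equation is affine in $u$ apart from $u^3$. So $u_C$ solves it with the additional source
$$r=u_C^3-w^3-3w^2\hat e=\hat e^2(3w+\hat e).$$
It remains to absorb $r$ by a tame $\rho$ that vanishes to second order at $e=0$. Taylor's theorem in $e$ then gives Assumption 1(ii).

**(M1).** Let $G$ be the Green operator of $-\nabla\cdot(\exp(\theta)\nabla)$ with homogeneous boundary conditions. Let $b$ solve the linear source-free problem with the given boundary values, so that $0\le b\le1$. The equation means
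$$\mathcal R(u,x):=u+G(u^3)-x=0\quad\text{in }L^6 .$$
Put $K=\exp\|\theta\|_\infty$. Since $2>d/2$, Stampacchia's truncation estimate [21] gives $\|G\|_{L^2\to L^\infty}\le CK$. Hence $\sum_j(G\phi_j)^2\le C^2K^2$ almost everywhere. Taking sixth Gaussian moments and using dominated convergence, we find that $Gz$ converges in $L^6$, in mean and therefore almost surely. Moreover $\|G\|_\gamma\le CK$.

The function $y=u-x$ is the unique minimizer of
$$\int\tfrac12\exp(\theta)|\nabla y|^2+\tfrac14(x+y)^4$$
over $H^1$ functions that vanish on the two Dirichlet faces. Comparison with $y=0$ and the Sobolev inequality give $\|y\|_6\le CK^{1/2}\|x\|_6^2$.

For any $u\in L^6$, consider the linear equation $h+3G(u^2h)=g$. The Lax–Milgram theorem, applied to $h-g$, gives a unique solution with $\|h-g\|_6\le CK\|u\|_6^2\|g\|_6$. This proves (10) with $Z=C(K(1+\|x\|))^q$. Take $\rho=r\in L^2$.

**(M2).** Use the same $\mathcal R$, with $G=A^{-1}$ and $b=0$. The operator $G$ is Hilbert–Schmidt on $H^s$, because $\sum_j\lambda_j^{-2}<\infty$ for $d\le3$.

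The preceding estimates bound $u^3$ in $L^2$, and hence $u-x$ in $H^2\subset L^\infty$. Elliptic regularity and $\|u^3\|_{H^k}\le C\|u\|_\infty^2\|u\|_{H^k}$ give a polynomial bound in $H^s$ after finitely many steps. The inverse linearization at any $u\in H^s$ is bounded in the same way, since multiplication by $u^2$ is bounded on $H^k$ for $0\le k\le s$. Take $\rho=r$ in the algebra $H^s$.

**(M3).** Here $\mathcal R(u,x)=-\Delta u+xu+u^3-1$, and $G$ is the Hilbert–Schmidt inclusion $H^s\subset H^{s-2}$. Put $M=\|x\|_\infty$. The constants $1/(M+2)$ and $M+1$ are a subsolution and a supersolution, so a solution lies between them.

Suppose $u,\bar u$ are positive solutions and $\lambda=\max(u/\bar u)>1$. At a maximum point, $\lambda\bar u-u$ attains its minimum value zero. Yet at that point
$$-\Delta(\lambda\bar u-u)=\lambda-1+(\lambda^3-\lambda)\bar u^3>0,$$
a contradiction. The positive solution is therefore unique.

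The linearization $L=-\Delta+x+3u^2$ satisfies $Lu=1+2u^3$. Consequently
$$\langle Lh,h\rangle=\int u^2|\nabla(h/u)|^2+\int\frac{Lu}{u}\,h^2\ge\frac{\|h\|_2^2}{M+1}.$$
The same elliptic iteration proves (10), with a polynomial envelope. For $Z\|e\|<1$ and $Z$ large enough, $u_C\ge1/(2M+4)$. The norm $\|1/u_C\|_{H^s}$ is bounded by a polynomial in $\|u_C\|_{H^s}$ and $1/\min u_C$, so $1/u_C$ is tame. Take $\rho=-r/u_C$. Then $\mathcal R(u_C,x+\rho)=r+\rho u_C=0$.

**(M4).** Let $\mathcal R$ consist of the weak residual in $H^{-1}$ and the two boundary residuals. The inclusion $G:H^1\subset C[0,1]$ has finite $\gamma$-norm, as for Brownian motion. With $M=\|x\|_\infty$, convexity and the Lax–Milgram theorem give (10) with $Z=C\exp(qM)$. This is an envelope by Fernique's theorem.

The flux $J=\exp(x)u_C'$ satisfies $J'=u_C^3-r$, so it is tame in $H^1$. We bound it from below at $e=0$. There $0\le u\le1$ and $J'=u^3$, so $J\ge j:=J(0)\ge0$. If $j=0$, uniqueness for the initial value problem would give $u\equiv0$. Thus $j>0$.

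From $(J^2)'\le\frac12\exp(M)(u^4)'$ we get $J\le j+\exp(M/2)u^2$. Hence
$$1=\int_0^1\frac{\exp(x)u'}{J}\ge\exp(-M)\int_0^1\frac{da}{j+\exp(M/2)a^2}.$$
If $j\le1$, restricting the last integral to $a\le\sqrt j$ gives $j\ge\frac14\exp(-3M)$. After enlarging $Z$, the map
$$\rho=\log\Big(1+J^{-1}\int_0^{\,\cdot}r\Big)$$
is therefore tame in the algebra $H^1$. The function $\exp(x+\rho)u_C'=J+\int_0^{\,\cdot}r$ has derivative $u_C^3$, so $u_C=f(x+\rho)$. ∎

## Appendix C. Proof of Theorem 3

Here $G=A^{-1}$ and $x=GW$.

**(a)** Let $\ell\ne0$ be a continuous linear functional. The operator $f'(x)G$ has dense range, so at almost every $z$ some derivative $\partial_j\ell(\mathcal F)$ is nonzero. On a line in direction $j$, the points of a level set where this derivative is nonzero are isolated. By Fubini's theorem, $\ell(\mathcal F)$ has no atoms. Now choose $\ell$ to vanish on the range of $S$.

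**(b)** Fix $\varepsilon>0$. The expression (6) is continuous and nonconstant in $a\in[0,\varepsilon]$. So some Fourier coefficient of $\mathcal C(u+a,x)$ takes a rational value on this interval.

Enumerate the pairs consisting of an index and a rational number. Select the first pair that is attained, and then the least $a=a(z)$ attaining it. This choice is measurable, by continuity in $a$. For $\widetilde{\mathcal F}=\mathcal F+a(z)$ we have $\varepsilon_\infty\le\varepsilon$, and $S_0$ almost surely has a rational Fourier coefficient. By the proof of (a), $\mathcal F$ almost surely has none.

**(c)** The operator $G:H^s\to H^\sigma$ is Hilbert–Schmidt, and $H^\sigma$ is an algebra. The field $W$ is Hölder continuous. Constant sub- and supersolutions, monotonicity and elliptic regularity give a unique solution $\mathcal F\in H^\sigma$.

Suppose $u_0$ depends on $\zeta,z_1,\dots,z_n$, and condition on these variables. The iterates satisfy
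$$u_i+G\big(3u_{i-1}^2u_i-2u_{i-1}^3\big)=x .$$
The operator $h\mapsto h+3G(u_{i-1}^2h)$ is an injective compact perturbation of the identity, on both $H^\sigma$ and $L^2$. With $u_0$ fixed, each $u_i$ is thus a smooth function of $x\in H^\sigma$. Differentiating and using induction, its derivative extends to $L^2$ as the identity plus a compact operator, for $i\ge1$.

We have
$$Au_k+u_k^3=W+r,\qquad r=u_k^3-3u_{k-1}^2u_k+2u_{k-1}^3 .$$
Modulo compact operators on $L^2$, the derivative $r'(x)$ is therefore multiplication by
$$\omega=3(u_1^2-u_0^2)\quad(k=1),\qquad\omega=3(u_k-u_{k-1})^2\quad(k\ge2).$$
By the Riemann–Lebesgue lemma,
$$\langle r'(x)\psi_j,\psi_j\rangle_{L^2}\longrightarrow\int\omega . \tag{11}$$

*A separating statistic.* Let $J_N=\{j>n:\lambda_j\le N^2\}$, and define
$$a_N=\sum_{j\in J_N}\lambda_j^{-2},\qquad\Sigma_N(z)=a_N^{-1}\sum_{j\in J_N}\lambda_j^{-1}(z_j^2-1).$$
We have $a_N\asymp\log N$ for $d=4$, and $a_N\asymp N^{d-4}$ for $d>4$. The variable $\Sigma_N(z)$ is centered with variance $2/a_N$, so it tends to zero in probability.

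Put $r_j=\lambda_j^{s/2}\langle r,\psi_j\rangle_{L^2}$ and $V_N=(\lambda_j^{-1}r_j)_{j\in J_N}$. Expanding the square gives
$$\Sigma_N(z+r)=\Sigma_N(z)+\frac2{a_N}\operatorname{tr}DV_N+\frac2{a_N}\delta V_N+\frac1{a_N}\sum_{j\in J_N}\lambda_j^{-1}r_j^2 .$$
The last sum is at most $\max(1,N^{d-5})\|r\|_{H^\sigma}^2$, which is $o(a_N)$.

The linear map $r\mapsto V_N$ from $H^\sigma$ to $\ell^2$ has norm at most $\max(1,N^{(d-7)/2})$. Cover $H^\sigma$ by countably many open balls such that $r$ and $r'$ are bounded on each doubled ball. Let $\chi(x)$ be a smooth cutoff that equals one on such a ball and is supported in its double. By (1),
$$\|\delta(\chi V_N)\|_{L^2}\le C\max(1,N^{(d-7)/2})=o(a_N).$$
On the ball, $\delta(\chi V_N)=\delta V_N$. Hence $\delta V_N/a_N\to0$ in probability.

Finally,
$$\operatorname{tr}DV_N=\sum_{j\in J_N}\lambda_j^{-2}\langle r'(x)\psi_j,\psi_j\rangle_{L^2}.$$
By (11), $\Sigma_N(z+r)\to2\int\omega$ in conditional probability, and hence in probability.

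Choose a deterministic subsequence along which both limits hold almost surely. Along it, the Borel function $u\mapsto\Sigma_N(Au+u^3)$ tends to $0$ at $u=\mathcal F$, and to $2\int\omega$ at $u=u_k$. The two laws are therefore singular, provided $\int\omega\ne0$ almost surely.

*The limit is nonzero.* For $k=1$, the function $u_1$ is affine and nonconstant in $z_{n+1}$. So $\int\omega$ is a nonconstant polynomial in $z_{n+1}$, and is almost surely nonzero.

For $k\ge2$, the equality $\int\omega=0$ forces $u_k=u_{k-1}$, and then $u_{k-1}=\mathcal F$. By induction, the laws of $u_{k-1}$ and $\mathcal F$ are singular, so this event has probability zero. ∎
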